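# PrivMLT: Dimension-Free Minimax Utility for Differentially Private Decentralized Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal utility of differentially private (DP) decentralized non-convex learning for large models. There are $n$ nodes with $J$ records each, every record is described by $p$ bits, and the whole transcript must be $(\epsilon,\delta)$-DP for each node. We propose a multilevel tracking method (termed PrivMLT) whose expected squared gradient norm is $\mathcal O\big(\sqrt{p\log(1/\delta)}/(\sqrt nJ\epsilon)\big)$. The bound does not depend on the model dimension $d$, the smoothness constant or the initial gap. Up to logarithmic factors it also holds for the population loss, without the $(nJ)^{-2/3}$ term that standard generalization arguments leave. For $d\ge\sqrt{np}\,J\epsilon+p$ we prove a lower bound for all interactive protocols. It matches the empirical bound up to a constant under concentrated DP, and up to $\sqrt{\log(1/\delta)}$ under $(\epsilon,\delta)$-DP. The hard instance is convex, so non-convexity costs nothing in this regime beyond logarithmic factors. As consequences, we obtain convex rates in every dimension under local label privacy and under an average-case notion of privacy.

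## 1 Introduction

Consider $n$ nodes, where node $i$ holds records $z_{i,1},\dots,z_{i,J}$ from a set $\mathcal Z$, and write $N=nJ$. Let $f(x;z)$ be the loss of the model $x\in\mathbb R^d$ on the record $z$. The nodes want an approximate stationary point of the empirical or the population loss,

$$f_{\hat P}(x)=\frac1N\sum_{i,j}f(x;z_{i,j}),\qquad f_P(x)=\mathbb E_{z\sim P}f(x;z),\tag{1}$$

without trusting a server or each other. Utility is measured by the expected squared gradient norm.

Zhu et al. [2024] study this problem over time-varying directed graphs and report the utility $\sqrt{d\log(1/\delta)}/(\sqrt nJ\epsilon)$. Methods based on gradient differences improve the exponent from $1$ to $4/3$ [Lowy et al., 2023], while the lower bound from mean estimation has exponent $2$. These bounds leave three questions.

1. What is the optimal utility, and is it worse than for convex losses?
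2. Must it degrade with $d$? The ResNet-18 trained by Zhu et al. has about $10^7$ parameters, but a Cifar-10 record has only about $2.5\times10^4$ bits.
3. Can the population loss be handled as accurately as the empirical loss?

We answer all three for large models. Our contributions are as follows.

- **A dimension-free algorithm with DP for each node.** PrivMLT privately learns a surrogate for the data distribution and optimizes the surrogate without noise. Each node releases $\mathcal O(\log N)$ numbers per iteration. The utility bound has the form reported by Zhu et al., with $d$ replaced by the record length $p$.
- **The same rate for the population loss.** We correct the overfitting of one data block with a second block, that of the second with a third, and so on. The overfitting halves at each level. The resulting statistical error is $\tilde{\mathcal O}(\sqrt p/N)$ instead of $\tilde{\mathcal O}((\sqrt p/N)^{2/3})$. This improves on the bounds we know of even with a trusted curator.
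- **A matching lower bound.** No interactive protocol does better for large $d$, even on convex losses.
- **Convex rates in every dimension for two other privacy models.** These are non-interactive local label privacy, where the algorithm runs in polynomial time, and average leave-one-out privacy on small universes.

| Method | Privacy | Empirical utility | Population utility |
|---|---|---|---|
| PrivSGP-VR [Zhu et al., 2024] | each node | $\frac{\sqrt d}{\sqrt nJ\epsilon}$ | – |
| SPIDER [Lowy et al., 2023] | each node | $\big(\frac{\sqrt d}{\sqrt nJ\epsilon}\big)^{4/3}$ | – |
| SPIDER [Arora et al., 2023] | trusted curator | $\big(\frac{\sqrt d}{N\epsilon}\big)^{4/3}$ | $\frac{\sqrt d}{N\epsilon}+N^{-2/3}$ |
| Multiplicative weights (Section 2) | trusted curator | $\frac{\sqrt p}{N\epsilon}$ | $\frac{\sqrt p}{N\epsilon}+\big(\frac{\sqrt p}N\big)^{2/3}$ |
| **PrivMLT** | each node | $\frac{\sqrt p}{\sqrt nJ\epsilon}$ | $\frac{\sqrt p}{\sqrt nJ\epsilon}$ |
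| **Lower bound** (large $d$) | each node | $\frac{\sqrt p}{\sqrt nJ\epsilon}$ | $\frac{\sqrt p}{\sqrt nJ\epsilon}$ |

*Table 1: Bounds on the squared gradient norm, omitting logarithms and regularity constants. A trusted curator corresponds to $n=1$ and $J=N$. The first three rows do not need finite records.*

## 2 Related Works

**Private non-convex learning.** With a trusted curator, Tran and Cutkosky [2022], Arora et al. [2023] and Murata and Suzuki [2023] obtain the exponent $4/3$. Lowy et al. [2024] improve it in low dimension on bounded domains. Xu et al. [2026] still list the rates of Arora et al. as the best known. Decentralized methods over directed graphs are given by Zhu et al. [2024] and Zhou et al. [2026].

**Finite universes.** Private multiplicative weights answers adaptive linear queries with squared error $\tilde{\mathcal O}(\sqrt p/(N\epsilon))$ [Hardt and Rothblum, 2010]. Gradients reduce to such queries [Feldman et al., 2017], which gives the empirical entry in the fourth row of Table 1. See also Ullman [2015] and Ghazi et al. [2024]. That method relies on a threshold test run by a trusted party, which the nodes do not have.

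We avoid the test by solving the problem on a surrogate and then checking the solution. This idea comes from the study of statistical queries [Feldman, 2017] and is close to iterative database construction [Gupta et al., 2012]. Each of our levels runs the $p$-norm learner of Gentile [2003] and Kivinen et al. [2006].

**Adaptive reuse of data.** Privacy and bounded mutual information both imply generalization [Dwork et al., 2015; Bassily et al., 2016; Russo and Zou, 2016]. On finite universes this yields the squared error $\tilde{\mathcal O}((\sqrt p/N)^{2/3})$. Lyu and Talwar [2025] prove a matching lower bound when every answer must be accurate for both the sample and the population. Our surrogate need not be accurate for the sample, so their bound does not apply.

Our correction step resembles the reusable holdout of Dwork et al. [2015], and the telescoping sum recalls multilevel Monte Carlo [Giles, 2008]. The new ingredient is that the correction can be iterated, with the overfitting shrinking geometrically and the same error paid at every level.

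## 3 Algorithm Development

**Network Model.** Nodes communicate over a sequence of directed graphs, under the same connectivity condition as in Zhu et al. [2024].

**Assumption 1 ($B$-strong connectivity).** Time is divided into windows of $B$ steps, and the union of the graphs in each window is strongly connected.

Under Assumption 1, flooding delivers a message to all nodes within $nB$ steps. The *transcript* consists of all messages, all public random choices and the output. We allow the adversary to see all of it.

**Definition 1 (DP for each node).** Let $\Pi$ and $\Pi'$ be the laws of the transcript on two inputs that differ in one record of node $i$.

- The protocol is $(\epsilon_i,\delta_i)$-DP for node $i$ if $\Pi(E)\le e^{\epsilon_i}\Pi'(E)+\delta_i$ for all such pairs and all events $E$.
- It is $\rho_i$-zCDP for node $i$ if the Rényi divergences satisfy $D_a(\Pi\|\Pi')\le a\rho_i$ for all such pairs and all $a>1$.

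For $\epsilon\le1$ and $\delta\le1/e$, $\frac{\mu^2}{2}$-zCDP with $\mu=\epsilon/(2\sqrt{\log(1/\delta)})$ implies $(\epsilon,\delta)$-DP [Bun and Steinke, 2016]. We give node $i$ a budget $\mu_i\in(0,1]$ and put

$$\nu=\Big(\sum_{i=1}^n\mu_i^{-2}\Big)^{1/2}\ge1.$$

**Assumption 2 (Finite records).** $|\mathcal Z|\le2^p$, where $p\ge2$.

For $w,u\in\mathbb R^{\mathcal Z}$ write $\langle w,u\rangle=\sum_zw(z)u(z)$ and $f_w(x)=\sum_zw(z)f(x;z)$. The *target* $Q$ is either $\hat P$ or $P$.

**Assumption 3 (Regularity).** Each $f(\cdot;z)$ is $G$-Lipschitz and $L$-smooth, and $f_Q(x^0)-\inf f_Q\le F^0$ for a public point $x^0$ and a public number $F^0>0$.

**Optimizing a public surrogate.** The nodes share a signed weight vector $w^k\in\mathbb R^{\mathcal Z}$. Fix any $\zeta>0$, and let

$$\phi^k(x)=f_{w^k}(x)+\tfrac\lambda2\|x-x^0\|^2,\qquad\lambda=\frac{\zeta^2}{2F^0}.$$

This function is smooth and bounded below. Gradient descent from $x^0$ therefore finds a point $x^k$ with

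$$\phi^k(x^k)\le\phi^k(x^0),\qquad\|\nabla\phi^k(x^k)\|\le\zeta.\tag{2}$$

This step uses no private data, however long it takes.

**Checking the solution with one scalar query.** Define

$$h^k(z)=\frac1{\sqrt2\,G}\Big(\nabla f(x^k;z),\ \frac{f(x^k;z)-f(x^0;z)}{\|x^k-x^0\|}\Big)\in\mathbb R^{d+1},$$

where the last coordinate is $0$ if $x^k=x^0$. Then $\|h^k(z)\|\le1$. Using a fresh public vector $\gamma^k\sim\mathcal N(0,\mathbb I_{d+1})$, we encode $h^k$ by a random halfspace, as in Duchi et al. [2013]:

$$u^k(z)=\|h^k(z)\|\operatorname{sign}\langle\gamma^k,h^k(z)\rangle\in[-1,1].\tag{3}$$

If $x^k$ is far from stationary for $f_Q$, then $w^k$ and $Q$ disagree on $u^k$ in mean square. The answer to $u^k$ is then useful for improving $w^k$.

**Removing the overfitting level by level.** Partition the record positions into blocks $\mathcal B_1,\dots,\mathcal B_R$ of sizes $N_1,\dots,N_R$, and let $N_*=\min_rN_r$. Let $\hat P_r$ be the empirical distribution of block $r$. With $\hat P_0=0$ and $\Delta_r=\hat P_r-\hat P_{r-1}$,

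$$Q=\Delta_1+\dots+\Delta_R+(Q-\hat P_R).\tag{4}$$

Level $r$ learns $\Delta_r$, and block $r$ is read with noise proportional to $2^r$. Overfitting to block $r$ is then proportional to $2^{-r}$. Hence $\Delta_r$ acts on the relevant queries like a vector of norm proportional to $2^{-r}$, although its true $\ell_1$ norm may be $2$. The error of a level is governed by the product of this effective norm and the noise, so it does not grow with $r$.

Let $\Psi(v)=\frac12\|v\|_p^2$. Set $b_1=1$, $t_1=2\nu/N_1$, and for $r\ge2$

$$b_r=\frac9{2^r\nu}+\frac3{\sqrt{N_*}},\qquad t_r=\frac{2^{r+1}\nu}{N_*}.$$

The number of iterations and the step sizes are

$$K=\Big\lceil\frac{2\sqrt p\,N}\nu\Big\rceil,\qquad\eta_r=\frac{b_r}{2t_rK\sqrt p}.\tag{5}$$

> **Algorithm 1: PrivMLT**
>
> **Initialization:** $v_r^1=0\in\mathbb R^{\mathcal Z}$ for $r=1,\dots,R$.
>
> **For** $k=1,\dots,K$, at node $i$:
>
> 1. Set $w_r^k=\eta_r\nabla\Psi(v_r^k)$ and $w^k=\sum_rw_r^k$.
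> 2. Compute $x^k$ by (2) and $u^k$ by (3).
> 3. For each $r$, flood $y_{i,r}^k=\sum_{j:(i,j)\in\mathcal B_r}u^k(z_{i,j})+\mathcal N(0,4^rK/\mu_i^2)$.
> 4. Set $a_r^k=N_r^{-1}\sum_{i'}y_{i',r}^k$ and $a_0^k=0$.
> 5. Set $c_r^k=a_r^k-a_{r-1}^k-\langle w_r^k,u^k\rangle$ and $v_r^{k+1}=v_r^k+c_r^ku^k$.
>
> **Output:** $x^k$ for a public, uniformly random $k$.

## 4 Theoretical Analysis

### 4.1 Privacy Guarantee

**Theorem 1 (Privacy).** Algorithm 1 is $\frac{\mu_i^2}2$-zCDP for each node $i$.

*Proof.* Change one record of node $i$, lying in block $r$. Given the past, this shifts the mean of $y^k_{i,r}$ by at most $2$ and affects no other released number. The variance is at least $4K/\mu_i^2$, so one iteration is $\frac{\mu_i^2}{2K}$-zCDP. Adaptive composition [Bun and Steinke, 2016] completes the proof. ∎

### 4.2 Utility Guarantee

**Theorem 2 (Empirical utility).** Suppose Assumptions 1–3 hold with $Q=\hat P$, and run Algorithm 1 with $R=1$. Then

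$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f_{\hat P}(x^k)\|^2\le\frac{256\,G^2\nu\sqrt p}{N}+8\zeta^2.$$

For the population loss, let $R$ be the least positive integer with $4^R\nu^2\ge N$. Thus $R=\mathcal O(\log N)$.

**Assumption 4 (Balanced blocks).** The records are independent, $N_*\ge N/(4R)$, and in every block the laws of the records average to $P$.

For i.i.d. records, give $\lfloor N/(2R)\rfloor$ records to each block $r\ge2$ and the rest to block 1. If node $i$ has its own law $P_i$ and $J\ge2R$, let every node split its records in this way, and take $P=\frac1n\sum_iP_i$. In both cases $N_1\ge N/2$. No bound on heterogeneity is needed.

**Theorem 3 (Population utility).** Suppose Assumptions 1–4 hold with $Q=P$. For an absolute constant $c_0$,

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f_P(x^k)\|^2\le c_0G^2\sqrt p\,\Big(\frac\nu{N_1}+\frac{R^3}N\Big)+8\zeta^2.$$

*Proof of Theorems 2 and 3.* See Appendix A. ∎

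**Remark 1.** The tolerance $\zeta$ affects only the computation, so we may take $\zeta=G/N$. With equal budgets $(\epsilon,\delta)$ and $N_1\ge N/2$, the two bounds become

$$\mathcal O\Big(\frac{G^2\sqrt{p\log(1/\delta)}}{\sqrt nJ\epsilon}\Big)\quad\text{and}\quad\mathcal O\Big(\frac{G^2\sqrt{p\log(1/\delta)}}{\sqrt nJ\epsilon}+\frac{G^2\sqrt p\log^3N}{N}\Big).$$

Neither involves $d$, $L$, $F^0$ or the network. Ignoring logarithms and regularity constants, they improve on the bound of Zhu et al. when $d\gg p$. They improve on the $4/3$ bound when $d\gg p^{3/4}(\sqrt nJ\epsilon)^{1/2}$.

**Remark 2.** The levels are what remove the usual generalization term. A single level gives a population bound of order $\nu\sqrt p/N+1/\nu^2$, which is at least of order $(\sqrt p/N)^{2/3}$ for every noise level $\nu$. The improvement (Lemma 4) holds for any adaptively chosen sequence of bounded queries.

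**Remark 3.** The expected running time is polynomial in $|\mathcal Z|$ and the other parameters (Appendix A.4). In general it is therefore exponential in $p$. For image-sized records, Theorems 2 and 3 identify what is achievable but do not give a practical method.

### 4.3 Lower Bound

A *protocol* has finitely many rounds. Each message may depend arbitrarily on the sender's data, its private randomness and earlier messages.

**Theorem 4 (Lower bound).** Let $N$ exceed an absolute constant, and let $p\ge2\log_2N$, $\epsilon\le1$ and $LF^0\ge G^2/4$. Suppose

$$d\ge d_0:=\sqrt{np}\,J\epsilon+p.$$

There is a convex loss satisfying Assumptions 2 and 3 with the following property. Take any protocol that is, for each node, $\frac{\epsilon^2}2$-zCDP or $(\epsilon,\delta)$-DP with $\delta\le\epsilon^2/d_0$. Then its output $\hat x$ satisfies

$$\mathbb E\|\nabla f_Q(\hat x)\|^2\ge c_1G^2\min\Big\{1,\frac{\sqrt p}{\sqrt nJ\epsilon}\Big\}$$

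with $Q=\hat P$ for some dataset, and with $Q=P$ for some law of i.i.d. records. Here $c_1>0$ is an absolute constant.

*Proof.* See Appendix B. ∎

**Remark 4.** Under the conditions of Theorem 4 and $\frac{\epsilon^2}2$-zCDP, the minimax empirical utility is

$$\Theta\Big(G^2\min\Big\{1,\frac{\sqrt p}{\sqrt nJ\epsilon}\Big\}\Big)$$

for convex and non-convex losses alike. The minimax population utility has the same order when $\sqrt n\ge\epsilon\log^3N$, and is always within a factor $\mathcal O(\log^3N)$ of it.

### 4.4 Convex Rates in Every Dimension

Theorem 3 can also be applied to randomness that the nodes create themselves. First suppose that features are public and each record has a private label in $\{1,\dots,C\}$.

**Corollary 1 (Local label privacy).** Suppose Assumption 3 holds with $Q=\hat P$, and let $\epsilon\le1$. There is a protocol in which each label is randomized once, under pure $\epsilon$-DP, and is never read again. Its post-processing takes expected polynomial time and returns $\hat x$ with

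$$\mathbb E\|\nabla f_{\hat P}(\hat x)\|^2=\mathcal O\Big(\frac{G^2C^2\sqrt{\log(NC)}\,\log^4N}{N\epsilon^2}\Big).$$

For constant $C$ this is optimal up to logarithms. Averaging $N$ locally private bits already has squared error $\Omega(\min\{1,1/(N\epsilon^2)\})$ [Beimel et al., 2008; Duchi et al., 2013]. Convex losses in this model are studied by Chua et al. [2026].

The second corollary protects whole records against an observer of the output. Its guarantee is an average over records, in the spirit of Feldman and Steinke [2018], and is weaker than DP.

**Corollary 2 (Average leave-one-out privacy).** Suppose Assumptions 2 and 3 hold with $Q=\hat P$. Let $\kappa>0$ and

$$H=d\log(1+12LF^0N^3/G^2),\qquad t=\lceil2H/\kappa\rceil.$$

Let $R$ be the least positive integer with $4^R\ge Rt$, and assume $(R+1)t\le N$. There is a mechanism with output law $M$, and laws $M_j$ that do not depend on record $j$, such that

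$$\frac1N\sum_{j=1}^N\mathrm{KL}(M_j\|M)\le\kappa,\qquad\mathbb E\|\nabla f_{\hat P}(\hat x)\|^2=\mathcal O\Big(\frac{G^2R^4\sqrt p\;t}{N^2}\Big).$$

For $\kappa\le1$ and polylogarithmic $p$, the error is $\tilde{\mathcal O}(G^2d/(\kappa N^2))$. This is the error of the Gaussian mechanism for a single mean.

*Proof of Corollaries 1 and 2.* See Appendix C. ∎

## 5 Conclusion

For large models, the optimal utility of private decentralized non-convex learning is $\tilde\Theta(\sqrt p/(\sqrt nJ\epsilon))$, for both empirical and population losses. It is set by the length of a record rather than the size of the model.

Our results do not determine the optimal DP rate when $d\ll d_0$. They also do not close the gap between the exponents $4/3$ and $2$ for unrestricted data universes. It remains open which losses allow the surrogate to be maintained in time polynomial in $p$.

---

# Appendix

## A Proof of Main Result

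Let $\mathcal A$ be the collection of all aggregates $a_r^k$ and all vectors $\gamma^k$. Every $u^k$, $v_r^k$, $w_r^k$ and $x^k$ is a function of $\mathcal A$. By construction,

$$a_r^k=\langle\hat P_r,u^k\rangle+\xi_r^k,\qquad\xi_r^k\sim\mathcal N(0,\sigma_r^2),\qquad\sigma_r=\frac{2^r\nu\sqrt K}{N_r}.\tag{6}$$

The noises $\xi_r^k$ are independent of each other, of the data and of the vectors $\gamma^k$. Put $\xi_0^k=0$. For a random sequence $Y=(Y^k)_{k\le K}$, define the norm

$$[Y]=\Big(\frac1K\sum_k\mathbb E(Y^k)^2\Big)^{1/2}.$$

### A.1 Important Upper Bounds

The first lemma reduces stationarity to the error of the surrogate on the queries.

**Lemma 1.** Under Assumption 3,

$$\frac1K\sum_k\mathbb E\|\nabla f_Q(x^k)\|^2\le32\,G^2\,[\langle Q-w^k,u^k\rangle]^2+8\zeta^2.$$

The same holds for an objective $f_0+f_Q$ with initial gap at most $F^0$, if $f_0$ is a known Lipschitz smooth function that is added to $\phi^k$.

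*Proof.* Condition on the data and on the first $k-1$ iterations, and drop the index $k$. Define $e\in\mathbb R^d$ and $e_0\in\mathbb R$ by

$$(e,e_0)=\sqrt2\,G\sum_z(Q-w)(z)\,h(z),$$

and let $\varrho=\|x-x^0\|$. By (2),

$$-F^0\le f_Q(x)-f_Q(x^0)=f_w(x)-f_w(x^0)+e_0\varrho\le-\tfrac\lambda2\varrho^2+|e_0|\varrho.$$

Solving this quadratic inequality gives $\lambda\varrho\le2|e_0|+\sqrt{2\lambda F^0}$. Also $\nabla f_Q(x)=e+\nabla\phi(x)-\lambda(x-x^0)$. Hence

$$\lambda\varrho\le2|e_0|+\zeta,\qquad\|\nabla f_Q(x)\|\le\|e\|+2|e_0|+2\zeta.\tag{7}$$

It follows that $\|\nabla f_Q(x)\|^2\le10(\|e\|^2+e_0^2)+8\zeta^2$.

Let $Y=\langle Q-w,u\rangle$. Rotational invariance gives $\mathbb E_\gamma[\gamma\,u(z)]=\sqrt{2/\pi}\,h(z)$, so $(e,e_0)=\sqrt\pi\,G\,\mathbb E_\gamma[\gamma Y]$. The coordinates of $\gamma$ are orthonormal in $L^2$. Bessel's inequality therefore yields

$$\|e\|^2+e_0^2\le\pi G^2\,\mathbb E_\gamma Y^2.$$

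Take expectations and use $10\pi\le32$. A known term $f_0$ cancels from both $e$ and $e_0$, so the same proof covers it. ∎

The second lemma bounds the overfitting to each block, by the method of Russo and Zou [2016].

**Lemma 2.** Under Assumption 4, let $u\in[-1,1]^{\mathcal Z}$ be any function of $\mathcal A$. Then for $1\le r\le R$,

$$\mathbb E\langle\hat P_r-P,u\rangle^2\le\frac8{4^r\nu^2}+\frac2{N_r}.$$

*Proof.* Replace one record of block $r$. Given the past, only the mean of $a_r^k$ changes, and by at most $2/N_r$. By (6) and the chain rule, the KL divergence between the two laws of $\mathcal A$ is at most

$$\frac{K(2/N_r)^2}{2\sigma_r^2}=\frac2{4^r\nu^2}.$$

By convexity of KL divergence, this also bounds the mutual information between $\mathcal A$ and that record, given all other records.

Let $S_r$ be the data of block $r$. The records are independent, so conditioning on further records cannot decrease the information that $\mathcal A$ has about a given one. The chain rule therefore gives

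$$I(\mathcal A;S_r)\le\frac{2N_r}{4^r\nu^2}.$$

For fixed $u$, the variable $X=\langle\hat P_r-P,u\rangle$ is centered by Assumption 4. By Hoeffding's lemma it is sub-Gaussian with variance proxy $1/N_r$. Hence $\mathbb E\exp(N_rX^2/4)\le\sqrt2$ when $\mathcal A$ and $S_r$ are drawn independently. The Donsker–Varadhan inequality then gives, under the true joint law,

$$\frac{N_r}4\,\mathbb EX^2\le I(\mathcal A;S_r)+\frac12\log2.\qquad∎$$

### A.2 Supporting Lemmas

The next lemma analyzes one level. It needs $\Delta_r$ to be small on just one function, which the algorithm itself produces. Define

$$e_r^k=\langle\Delta_r-w_r^k,u^k\rangle,\qquad\beta_r=\frac{\langle\Delta_r,v_r^{K+1}\rangle}{\|v_r^{K+1}\|_\infty},$$

with $\beta_r=0$ if the denominator vanishes.

**Lemma 3.** If $\mathbb E\beta_r^2\le b_r^2$, then $[e_r]^2\le4b_rt_r\sqrt p$.

*Proof.* We first check the step size. We have $b_1/t_1\le N/\nu$. For $r\ge2$, we have $b_r\le9/4+3$ and $t_r\ge8\nu/N$, so again $b_r/t_r\le N/\nu$. By (5), $\eta_r\le1/(4p)$.

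Now drop the index $r$. The function $\Psi$ is $(p-1)$-smooth with respect to $\|\cdot\|_p$, and $\|u^k\|_p\le|\mathcal Z|^{1/p}\le2$. Thus

$$\eta\Psi(v^{k+1})\le\eta\Psi(v^k)+c^k\langle w^k,u^k\rangle+2p\eta\,(c^k)^2.$$

Sum over $k$ and use $v^{K+1}=\sum_kc^ku^k$ to get

$$\sum_kc^ke^k\le\langle\Delta,v^{K+1}\rangle-\eta\Psi(v^{K+1})+2p\eta\sum_k(c^k)^2.\tag{8}$$

Since $\|v\|_p\ge\|v\|_\infty$, the first two terms on the right sum to at most

$$\beta\|v^{K+1}\|_\infty-\frac\eta2\|v^{K+1}\|_\infty^2\le\frac{\beta^2}{2\eta}.$$

By (6), $c^k=e^k+\xi_r^k-\xi_{r-1}^k$. This noise is centered, is independent of $e^k$, and has variance at most $t^2K$. Taking expectations in (8) gives

$$K[e]^2\le\frac{b^2}{2\eta}+2p\eta K\big([e]^2+t^2K\big).$$

As $2p\eta\le1/2$, we conclude that

$$[e]^2\le\frac{b^2}{\eta K}+4p\eta t^2K=4bt\sqrt p.\qquad∎$$

**Lemma 4 (Multilevel tracking).** Under Assumptions 2 and 4, for an absolute constant $c$,

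$$[\langle P-w^k,u^k\rangle]^2\le\frac{16\nu\sqrt p}{N_1}+\frac{c\,R^3\sqrt p}{N}.$$

*Proof.* By (4) and the triangle inequality,

$$[\langle P-w^k,u^k\rangle]\le[e_1]+\sum_{r=2}^R[e_r]+[\langle P-\hat P_R,u^k\rangle].\tag{9}$$

**Step 1: The first level.** Since $\Delta_1$ is a probability vector, $|\beta_1|\le1$. Lemma 3 gives

$$[e_1]^2\le8\nu\sqrt p/N_1.\tag{10}$$

This step does not use Assumption 4.

**Step 2: The correction levels.** Let $2\le r\le R$. Write $\Delta_r=(\hat P_r-P)-(\hat P_{r-1}-P)$. Apply Lemma 2 to both terms with $u=v_r^{K+1}/\|v_r^{K+1}\|_\infty$:

$$(\mathbb E\beta_r^2)^{1/2}\le\frac{\sqrt8+\sqrt{32}}{2^r\nu}+\frac{2\sqrt2}{\sqrt{N_*}}\le b_r.$$

The minimality of $R$ gives $2^R\nu<2\sqrt N\le4\sqrt{RN_*}$. Lemma 3 then yields

$$[e_r]^2\le\frac{\sqrt p}{N_*}\Big(72+\frac{24\cdot2^r\nu}{\sqrt{N_*}}\Big)\le\frac{\sqrt p}{N_*}\big(72+96\sqrt R\,2^{r-R}\big).$$

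Taking square roots and summing the geometric series,

$$\sum_{r=2}^R[e_r]\le(9R+34R^{1/4})\Big(\frac{\sqrt p}{N_*}\Big)^{1/2}.$$

**Step 3: The remainder.** Since $4^R\nu^2\ge N$, Lemma 2 gives $[\langle P-\hat P_R,u^k\rangle]^2\le10/N_*$.

Substituting the three bounds into (9),

$$[\langle P-w^k,u^k\rangle]\le\Big(\frac{8\nu\sqrt p}{N_1}\Big)^{1/2}+47R\Big(\frac{\sqrt p}{N_*}\Big)^{1/2}.$$

Square this and use $N_*\ge N/(4R)$. ∎

### A.3 Proof of Theorems 2 and 3

For Theorem 2 we have $R=1$, $N_1=N$ and $\langle\hat P-w^k,u^k\rangle=e_1^k$. Combine (10) with Lemma 1. For Theorem 3, combine Lemma 4 with Lemma 1. ∎

### A.4 Running Time

Gradient descent achieves (2) in

$$\mathcal O\Big(1+\frac{(L\|w^k\|_1+\lambda)\,G^2\|w^k\|_1^2}{\lambda\zeta^2}\Big)$$

steps, and each step uses $|\mathcal Z|$ gradients. By Hölder's inequality, $\|w_r^k\|_1\le2\eta_r\|v_r^k\|_p$.

Inequality (8) holds for every prefix of the iterations. Using $\|\Delta_r\|_1\le2$, $2p\eta_r\le\frac12$ and $\frac12c^2-ce\le\frac12(c-e)^2$, it gives

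$$\frac{\eta_r}2\|v_r^k\|_p^2\le2\|v_r^k\|_p+\frac12\sum_{l<k}(\xi_r^l-\xi_{r-1}^l)^2.$$

So every fixed moment of $\|w^k\|_1$ is polynomially bounded, and so is the expected running time.

## B Proof of Theorem 4

**Proof Sketch.** We split the population into $m$ groups, each with its own unknown mean, as in Bun et al. [2014]. Privacy limits the Fisher information that each node can contribute. The van Trees inequality turns this into an error bound, following Cai et al. [2024].

**Step 1: The instance.** Take $x^0=0$ and

$$b=\lfloor p/2\rfloor,\qquad m=\big\lceil\sqrt nJ\epsilon/\sqrt b\big\rceil,\qquad\mathcal Z=[m]\times\{\pm1\}^b.$$

Then $mb\le d_0$ and $|\mathcal Z|\le N2^{p/2}\le2^p$.

For $z=(a,y)$, let $g(z)\in\mathbb R^{m\times b}\subseteq\mathbb R^d$ have row $a$ equal to $y/\sqrt b$ and all other entries zero. With $\ell=G/(2L)$, define

$$f(x;z)=\frac G2\Big(\sqrt{\ell^2+\|x\|^2}-\langle g(z),x\rangle\Big).$$

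This loss is convex, nonnegative, $G$-Lipschitz and $L$-smooth, and $f(0;z)=G^2/(4L)\le F^0$. Put $\hat g=\hat x/\sqrt{\ell^2+\|\hat x\|^2}$. For every distribution $Q$,

$$\nabla f_Q(\hat x)=\tfrac G2\big(\hat g-\mathbb E_Qg\big).\tag{11}$$

For $\theta\in[-\frac12,\frac12]^{m\times b}$, let $P_\theta$ draw $a$ uniformly and then draw independent signs $y_l$ with means $\theta_{a,l}$. Then $\mathbb E_{P_\theta}g=\theta/(m\sqrt b)$.

The score $s(z)=\nabla_\theta\log P_\theta(z)$ has entries $y_l/(1+y_l\theta_{a,l})$ in row $a$ and zeros elsewhere. It is centered, and

$$\|s(z)\|\le2\sqrt b,\qquad\mathbb E\,ss^\top\preceq\frac4{3m}\mathbb I.$$

**Step 2: The information in the transcript.** Fix $\theta$ and let $\pi$ be the transcript. Its law is a finite mixture with weights polynomial in $\theta$, so its score is $\sum_iV_i(\pi)$, where

$$V_i(\pi)=\mathbb E\Big[\sum_js(z_{i,j})\,\Big|\,\pi\Big].$$

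The likelihood of a transcript is a product of one factor for each node. The datasets of the nodes therefore remain independent given $\pi$. For $i\ne i'$ this gives

$$\mathbb E\langle V_i,V_{i'}\rangle=\sum_{j,j'}\mathbb E\langle s(z_{i,j}),s(z_{i',j'})\rangle=0.$$

So the trace of the Fisher information is $\sum_iI_i$, where

$$I_i=\mathbb E\|V_i\|^2=\sum_j\mathbb E\langle V_i(\pi),s(z_{i,j})\rangle.$$

Under either privacy hypothesis, transcripts $\pi,\pi'$ on adjacent inputs satisfy

$$\mathbb E\psi(\pi)-\mathbb E\psi(\pi')\le2\epsilon\big(\mathbb E\psi(\pi')^2\big)^{1/2}+2\delta\|\psi\|_\infty\tag{12}$$

for every bounded $\psi$. For $(\epsilon,\delta)$-DP, apply the definition to the positive and negative parts of $\psi$ and use $e^\epsilon-1\le2\epsilon$. For zCDP, take $\delta=0$ and use Cauchy–Schwarz with $\chi^2\le e^{\epsilon^2}-1\le4\epsilon^2$.

Let $\pi'$ be the transcript after $z_{i,j}$ is replaced by a fresh sample. Apply (12), conditionally on both inputs, to $\psi=\langle V_i(\cdot),s(z_{i,j})\rangle$. We have $|\psi|\le4Jb$.

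Unconditionally, $\pi'$ has the law of $\pi$ and is independent of $z_{i,j}$. Hence $\mathbb E\psi(\pi')=0$ and $\mathbb E\psi(\pi')^2\le4I_i/(3m)$. Averaging (12) with Jensen's inequality and summing over $j$ gives

$$I_i\le2J\epsilon\sqrt{\frac{4I_i}{3m}}+8J^2b\delta.$$

Since $\delta\le\epsilon^2/(mb)$, this implies

$$I_i\le\frac{16J^2\epsilon^2}{3m}+16J^2b\delta\le\frac{22J^2\epsilon^2}m.$$

By the choice of $m$, $\sum_iI_i\le22mb$.

**Step 3: From information to error.** Give the entries of $\theta$ independent priors with density $2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. Each has Fisher information $4\pi^2<40$.

The van Trees inequality [Gill and Levit, 1995] bounds the Bayes squared error in dimension $D$ below by $D^2$ divided by the sum of the traces of the expected information and the prior information. Thus every estimator $\hat\theta$ based on the transcript has

$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{(mb)^2}{22mb+40mb}=\frac{mb}{62}.$$

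Apply this to the first $mb$ coordinates of $m\sqrt b\,\hat g$. It gives $\mathbb E\|\hat g-\mathbb E_{P_\theta}g\|^2\ge1/(62m)$.

For the empirical target, $\mathbb E\|\mathbb E_{\hat P}g-\mathbb E_{P_\theta}g\|^2\le1/N$. Since $b\ge\log_2N-1$, we have $m\le N/\sqrt b+1\le N/248$ for large $N$. Hence

$$\mathbb E\|\hat g-\mathbb E_{\hat P}g\|^2\ge\frac1{124m}-\frac1N\ge\frac1{248m}.$$

Finally, $1/m\ge\frac12\min\{1,\sqrt b/(\sqrt nJ\epsilon)\}$. Both claims follow from (11) by fixing a value of $\theta$, or a dataset, whose error is at least the average. ∎

## C Proofs of the Corollaries

Both proofs use one special case of Theorem 3. Given $t$, let $R$ be the least positive integer with $4^R\ge Rt$. Run Algorithm 1 as a single node with $\mu_1=1$ on $R$ blocks of $t$ records each.

If $R\ge2$, then $4^{R-1}<(R-1)t<Rt$. So $R$ is the number of levels prescribed for $Rt$ records. For a $G'$-Lipschitz loss, Theorem 3 gives the utility

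$$\mathcal O\big(G'^2R^2\sqrt p/t\big)+8\zeta^2.\tag{13}$$

We take $\zeta=G/N$ throughout.

**Proof of Corollary 1.** Let $t=N$ and $q=\epsilon/(2CR)$. For each record $j$, its holder sends $R$ independent reports in a single message. Each report is the true label $y_j$ with probability $q$, and a uniform label otherwise. The likelihood ratio of one report is at most

$$1+\frac{qC}{1-q}\le e^{\epsilon/R},$$

so the message is $\epsilon$-DP.

Let $f_j(x;y)$ be the loss of record $j$ with label $y$. On the universe $[N]\times[C]$, define

$$\tilde f(x;(j,y))=\frac1q\Big(f_j(x;y)-\frac{1-q}C\sum_{y'}f_j(x;y')\Big).$$

This loss is smooth and $(2G/q)$-Lipschitz. Its expectation at a report of record $j$ is $f_j(x;y_j)$.

Let block $r$ consist of the $r$-th reports of all records. Given the true labels, Assumption 4 holds, and the population loss of $\tilde f$ is exactly $f_{\hat P}$. Apply (13) with $G'=4CRG/\epsilon$ and $p=\max\{2,\log_2(NC)\}$. The running time follows from Appendix A.4. ∎

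**Proof of Corollary 2.** Split the positions into $t$ groups, each of size between $R+1$ and $2N/t$. Independently in each group, choose a uniformly random *hidden set* of $R+1$ positions. Form each of the $R$ blocks by drawing one uniform position from every hidden set, with all draws independent.

*Utility.* Condition on the hidden sets, and let $P$ be the empirical distribution of the hidden records. Then

$$f_{\hat P}=f_0+\frac{(R+1)t}{N}f_P,$$

where $f_0$ is the contribution of the other records. The blocks satisfy Assumption 4. Run the algorithm on the rescaled loss, with $f_0$ as the known term of Lemma 1. Then (13) holds with $G'=G(R+1)t/N$, which is the claimed bound.

If the output has $\lambda\|x^k-x^0\|>3G$, replace it by $x^0$. In that case (7) gives $2|e_0|+\zeta>3G\ge\|\nabla f_{\hat P}(x^0)\|$. So the gradient bound in (7) still holds.

Next, round the output to a fixed $(\zeta/L)$-net of the ball of radius $3G/\lambda$ around $x^0$. This changes the gradient by at most $\zeta$. The net can be chosen with at most

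$$\Big(1+\frac{6GL}{\lambda\zeta}\Big)^d=e^H$$

points.

*Privacy.* Every hidden set has $R+1$ positions and is sampled $R$ times, so it contains a position that is never drawn. Let $\iota_a$ be a uniformly random such position in group $a$. The variables $\iota_a$ are independent, and by symmetry each is uniform on its group.

For $j$ in group $a$, let $M_j$ be the law of $\hat x$ given $\iota_a=j$. On this event record $j$ is never read, so $M_j$ does not depend on it. Moreover, $I(\hat x;\iota_a)$ is the average of $\mathrm{KL}(M_j\|M)$ over group $a$. By independence,

$$\frac1N\sum_j\mathrm{KL}(M_j\|M)\le\frac2t\sum_aI(\hat x;\iota_a)\le\frac2t\,I(\hat x;\iota_1,\dots,\iota_t)\le\frac{2H}t\le\kappa.\qquad∎$$
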